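# Short Proofs of the Truncation Bounds for MDPs with a State Sensing Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that pays to observe its environment must decide when an observation is worth the price. This is a discounted Markov decision process with countably many states, and it becomes finite if the number of consecutive 'blind' actions is capped. The main theorem of Kapoor and Nair gives a computable test for the cap to be harmless, and a bound on the loss when the test fails. We give a short proof: follow an optimal policy until the start of its first overlong blind run, then switch to the optimal capped policy. The cost of this one policy yields both parts of the theorem and its state-dependent refinement. We also give short proofs of their a priori truncation bound, now with the best possible constant, and of their threshold for always sensing.

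## 1 Introduction

A Markov decision process (MDP) describes an agent that repeatedly observes a system, acts on it, and pays a cost. Observation is free in the classical theory, but often not in practice: a diagnosis needs a laboratory test, and a sensor reading drains a battery. An agent that is charged for observations may prefer to act blind for a while. It must then remember the last state it saw and what it has done since, so a finite MDP turns into an infinite one.

Kapoor and Nair (2026) study the finite MDP in which at most $N$ blind actions may be taken in a row. Their main theorem (Theorem 4.4, in the numbering of the arXiv version) computes a number $\epsilon_N$ from its solution. If $\epsilon_N\le 0$, the truncated optimum also solves the full problem. Otherwise it loses at most $\epsilon_N$.

Their proof treats these two conclusions separately. For the second, it splits the observed states into three classes and derives a system of inequalities from iterates of a Bellman operator. It then solves the system by an absorption argument for an auxiliary Markov chain. We replace these steps by the evaluation of one explicit policy. Our contributions are:

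- We prove the main theorem, including the refinement in their Appendix E.1, by switching policies once (Theorem 3.3). The proof, in Appendix A.3, uses none of our other results.
- We prove their a priori bound by having the agent buy extra observations and ignore them. This improves $\alpha^Nk/(1-\alpha)$ to the sharp value $\alpha^Nk/(1-\alpha^{N+1})$, where $\alpha$ is the discount factor and $k$ the sensing cost (Theorem 3.2).
- We recover their threshold for always sensing from a telescoping sum (Theorem 3.1).

The only result we quote is the existence of optimal stationary policies in discounted MDPs.

**Related Literature.** The closest work is Kapoor and Nair (2026), which contains the only earlier proof of the main theorem known to us. Besides the statement, we keep one step of that proof: the lower bound on the value at states from which a policy stays blind for too long. We prove this step again in full.

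The model and its truncation appear in Hansen (1994). Hansen et al. (1996), Nam et al. (2021) and Krale et al. (2023) study learning in this setting. The proof of Theorem 1 of Krale et al. contains the case $N=0$ of Theorem 3.2. Chen and Liew (2023) bound a truncation error when observations are lost at random, and Reisinger and Tam (2022) treat costly observations with restricted controls between them.

The devices we use are classical. The free-sensing bound is the $Q_{\mathrm{MDP}}$ bound (Littman et al., 1995; Hauskrecht, 2000). Switching policies at a stopping time is routine in dynamic programming. That a better-informed agent can imitate a less-informed one underlies the comparison of experiments of Blackwell (1953). The telescoping sum is the performance difference identity (Kakade and Langford, 2002). What we add is their use to shorten these proofs, and the sharp constant.

## 2 Problem Formulation

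In this section we recall the model of Kapoor and Nair, with lighter notation.

**Baseline MDP:** The MDP $\mathcal M$ has a finite state set $\mathcal S$, a finite set $A$ of controls, and a discount factor $\alpha\in(0,1)$. Control $a$ has transition matrix $\mathcal T(a)$ and cost column $\mathcal C(a)=\mathcal C(\cdot,a)$. We write $V^*$ for the optimal value, and set
$$Q^*(a)=Q^*(\cdot,a)=\mathcal C(a)+\alpha\mathcal T(a)V^*,$$
so that $V^*(s)=\min_aQ^*(s,a)$.

**MDP with state sensing cost:** At epoch $t\ge0$, the agent takes an *action* $(A_t,\sigma_t)\in A\times\{0,1\}$, and the baseline state moves from $X_t$ to $X_{t+1}$ according to $\mathcal T(A_t)$. A *sensing* action ($\sigma_t=1$) reveals $X_{t+1}$ for a fee $k>0$. A *blind* action ($\sigma_t=0$) reveals nothing. A policy $\mu$ may use all past actions and observations, and its cost is
$$J^\mu=\mathbb E\sum_{t\ge0}\alpha^t\bigl(\mathcal C(X_t,A_t)+k\sigma_t\bigr).$$

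Let $Y_t$ list the last observed state followed by the controls applied blind since then. Its possible values are the strings $i=(j,a_1,\dots,a_m)$ with $j\in\mathcal S$ and $m\ge0$. The strings with given $j$ and $m$ form the set $\mathcal L^j_m$, and those with $m=0$ are called *roots*. With $e_j$ the $j$th unit row vector, put
$$\mathcal B(i)=e_j\mathcal T(a_1)\cdots\mathcal T(a_m),\qquad Z(i)=\sum_{t=0}^{m-1}\alpha^t\,\mathcal B(j,a_1,\dots,a_t)\,\mathcal C(a_{t+1}).$$
Thus $Z(i)$ is the expected cost of the blind path from $j$ to $i$.

Starting at $i$ means that $Y_0=i$ and $X_0$ has law $\mathcal B(i)$. By induction on $t$, the law of $X_t$ given the agent's information is then $\mathcal B(Y_t)$. So the problem is an MDP $\mathcal M_k$ with state $Y_t$. In it, the action $(a,\sigma)$ at $i$ costs $\mathcal B(i)\mathcal C(a)+k\sigma$. A blind action leads deterministically to $(i,a)$, and a sensing action leads to a root drawn from $\mathcal B(i)\mathcal T(a)$.

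**Truncated MDP:** For $N\ge0$, the finite MDP $\mathcal M_{k,N}$ keeps the strings with $m\le N$ and forces sensing when $m=N$. From a root, its policies are exactly the policies of $\mathcal M_k$ that never take $N+1$ blind actions in a row. We call these *$N$-admissible*.

We use the following standard fact (Puterman, 1994, Section 6.2). *A discounted MDP with countably many states, finitely many actions and bounded costs has a deterministic stationary policy that is optimal, from every state, among all history-dependent policies.*

Fix such policies $\pi$ for $\mathcal M_k$ and $\pi_N$ for $\mathcal M_{k,N}$. Denote their values by $V$ and $V_N$; Kapoor and Nair write $V^*_{\mathcal M_k}$ and $V^*_{\mathcal M_{k,N}}$. For every root $s$ and every $N$-admissible $\mu$,
$$V(s)\le V_N(s)=J^{\pi_N}(s)\le J^\mu(s).\tag{1}$$

## 3 Provable Guarantees for $\mathcal M_k$

In this section we state the guarantees, first for always sensing and then for truncation. The proofs are in Appendix A.

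### 3.1 When always sensing is optimal

Define
$$V_{AS;0}(i)=\min_{a\in A}\mathcal B(i)Q^*(a).$$
The *always sense* (AS) policy applies a minimizing control and senses at every epoch. After its first step it follows an optimal policy of $\mathcal M$, so its cost from $i$ is $V_{AS;0}(i)+k/(1-\alpha)$.

**Theorem 3.1** (Kapoor and Nair, Theorem 4.1). *If $k\le\alpha\,e_s\mathcal T(a)\bigl(Q^*(b)-V^*\bigr)$ for all $s\in\mathcal S$ and $a,b\in A$, then AS is optimal for $\mathcal M_k$ from every state.*

Under this hypothesis, the expected mistake that follows a blind action costs at least as much as the fee it saves.

### 3.2 Analysis of truncation via policy modification

By (1), to bound $V_N-V$ it is enough to make $\pi$ admissible at a small cost. One way is to add an observation every $N+1$ epochs and ignore it.

**Theorem 3.2.** *For every $N\ge0$ and every root $s$,*
$$V_N(s)-V(s)\le\frac{\alpha^Nk}{1-\alpha^{N+1}}.$$

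This improves Theorem 4.2 of Kapoor and Nair by the factor $1+\alpha+\dots+\alpha^N$.

The main theorem uses the solution of $\mathcal M_{k,N}$. For a root $j$, define
$$H_N(j)=\min_{i\in\mathcal L^j_{N+1}}\bigl(Z(i)+\alpha^{N+1}V_{AS;0}(i)\bigr),\qquad \epsilon_N(j)=V_N(j)-H_N(j),$$
and let $\epsilon_N=\max_j\epsilon_N(j)$. Write $x^+=\max(x,0)$, and read an empty maximum as $0$.

**Theorem 3.3** (Kapoor and Nair, Theorem 4.4 and Appendix E.1). *Let $N\ge0$.*

*(a) Suppose that $\epsilon_N\le0$, that is,*
$$Z(i)+\alpha^{N+1}V_{AS;0}(i)\ge V_N(j)\qquad\text{for all }j\in\mathcal S,\ i\in\mathcal L^j_{N+1}.$$
*Then $\pi_N$ is optimal for $\mathcal M_k$ from every root.*

*(b) Otherwise, $V_N(s)-V(s)\le\epsilon_N$ for every root $s$.*

*(c) In either case, every root $s$ satisfies*
$$V(s)\ge\min\Bigl\{H_N(s),\ V_N(s)-\alpha\max_{j\ne s}\epsilon_N(j)^+\Bigr\}.$$

The proof makes $\pi$ admissible in a second way. Nothing is learned during a blind run, so the agent knows at the *start* of a run whether $\pi$ will exceed the cap. The first time this is about to happen, it switches to $\pi_N$ for good. It switches at most once, so errors do not accumulate and there is no recursion to solve.

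The next lemma shows that the bound never worsens with $N$, and that Theorem 3.3 also implies the original a priori bound. Its first inequality is from Lemma E.1 of Kapoor and Nair.

**Lemma 3.4.** *For every $N\ge0$, we have $\epsilon_{N+1}\le\epsilon_N\le\alpha^Nk/(1-\alpha)$.*

## 4 Case Study

In this section we show that Theorems 3.2 and 3.3(b) are sharp for all $N$, $\alpha$ and $k$.

**1-State 1-Action example:** Let $\mathcal M$ have one state, one control and zero cost. Never sensing is optimal, so $V=0$, and also $H_N=0$. An $N$-admissible policy takes its $r$th sensing action no later than epoch $r(N+1)-1$, and sensing at exactly these epochs is admissible. Hence
$$V_N-V=\epsilon_N=k\sum_{r\ge1}\alpha^{r(N+1)-1}=\frac{\alpha^Nk}{1-\alpha^{N+1}}.$$

## 5 Discussion and Conclusion

We have obtained each truncation bound from one modification of an optimal policy:

- Switching to $\pi_N$ at the start of the first overlong blind run gives the optimality test, the computable error bound and its refinement.
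- Adding unused observations gives the sharp a priori bound.

The proof of Theorem 3.3 does not use that the fee is constant. It applies unchanged to any bounded nonnegative fee $k(i,a)$ that depends on the state of $\mathcal M_k$ and on the control.

# Appendix

## A Proofs

Costs are bounded, so all discounted sums below converge absolutely.

### A.1 Proof of Theorem 3.1

Let $\Delta(s,a)=Q^*(s,a)-V^*(s)\ge0$, and run $\pi$ from any state $i$. We have
$$\mathbb E\,\mathcal C(X_t,A_t)=\mathbb E\bigl[Q^*(X_t,A_t)-\alpha V^*(X_{t+1})\bigr].$$
Multiplying by $\alpha^t$, summing over $t$ and adding the fees gives
$$V(i)=\mathcal B(i)Q^*(A_0)+\sum_{t\ge0}\alpha^t\,\mathbb E\bigl[k\sigma_t+\alpha\Delta(X_{t+1},A_{t+1})\bigr].$$
Condition the $t$th bracket on $(X_t,Y_t)$. If $\sigma_t=1$, the bracket is at least $k$. If $\sigma_t=0$, then $Y_t$ already determines $A_{t+1}$, so the conditional mean is
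$$\alpha\,e_{X_t}\mathcal T(A_t)\bigl(Q^*(A_{t+1})-V^*\bigr)\ge k.$$
Thus $V(i)\ge V_{AS;0}(i)+k/(1-\alpha)$, which is the cost of AS. ∎

### A.2 Proof of Theorem 3.2

Let $\mu$ run a copy of $\pi$ from $s$ and carry out its actions. In addition, $\mu$ senses at the epochs $r(N+1)-1$, $r\ge1$, but withholds from the copy every reading that it did not request. Then $\mu$ is $N$-admissible. The baseline states, the controls and the requested readings have the same joint law as under $\pi$, so only the extra fees change the cost. By (1),
$$V_N(s)\le J^\mu(s)\le V(s)+k\sum_{r\ge1}\alpha^{r(N+1)-1}=V(s)+\frac{\alpha^Nk}{1-\alpha^{N+1}}.\qquad ∎$$

### A.3 Proof of Theorem 3.3

*The value before a long blind run.* Start $\pi$ at any state $i$, and let $a$ be its first control. Given $X_0$ and $X_1$, the later controls form a history-dependent policy of $\mathcal M$, whose cost is at least $V^*(X_1)$. Dropping the fees, we get $V(i)\ge\mathcal B(i)Q^*(a)\ge V_{AS;0}(i)$.

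Let $G$ be the set of roots from which $\pi$ begins with $N+1$ blind actions. This is a property of the root alone, because blind transitions are deterministic. If $j\in G$ and these actions lead to $i\in\mathcal L^j_{N+1}$, then
$$V(j)=Z(i)+\alpha^{N+1}V(i)\ge H_N(j).\tag{2}$$

*The switch.* From a root $s$, let $\mu$ follow $\pi$ before the epoch $\tau=\inf\{t\ge0:Y_t\in G\}$, and follow $\pi_N$ from $\tau$ on. Every blind run of $\mu$ is a run of $\pi$ from a root outside $G$ or a run of $\pi_N$ from a root, so $\mu$ is $N$-admissible.

The policies $\mu$ and $\pi$ agree before $\tau$, and forever if $\tau=\infty$. At a finite $\tau$, the Markov property shows that their expected remaining costs are $V_N(Y_\tau)$ and $V(Y_\tau)$. By (1) and (2),
$$
\begin{aligned}
0\le V_N(s)-V(s)&\le J^\mu(s)-V(s)\\
&=\mathbb E\bigl[\alpha^\tau\bigl(V_N(Y_\tau)-V(Y_\tau)\bigr)\mathbf 1_{\{\tau<\infty\}}\bigr]\\
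&\le\mathbb E\bigl[\alpha^\tau\epsilon_N(Y_\tau)\mathbf 1_{\{\tau<\infty\}}\bigr].
\end{aligned}\tag{3}
$$
The last expression is at most $\epsilon_N^+$, which proves (a) and (b).

For (c), if $s\in G$, use (2). If $s\notin G$, then $\tau\ge1$ and $Y_\tau\ne s$ whenever $\tau$ is finite, so the last expression in (3) is at most $\alpha\max_{j\ne s}\epsilon_N(j)^+$. ∎

**Note.** The pruning rule in Appendix E.1 of Kapoor and Nair also follows. If $\epsilon_N(j)\le0$ at a single root $j$, then some policy that is optimal from $j$ begins with at most $N$ blind actions. If $j\notin G$, take $\pi$. If $j\in G$, take $\pi_N$, since (2) gives $V(j)\ge V_N(j)$.

### A.4 Proof of Lemma 3.4

By definition, $H_N(j)$ is the least cost in $\mathcal M$, from $j$, of a plan that fixes $A_0,\dots,A_{N+1}$ in advance and then follows an optimal policy of $\mathcal M$. Fixing one more control cannot lower this cost, because $Q^*(a)\ge V^*$. So $H_{N+1}\ge H_N$. Also $V_{N+1}\le V_N$ on roots by (1), and the first inequality follows.

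A plan attaining $H_N(j)$ can be carried out in $\mathcal M_k$ by sensing at every epoch $t\ge N$. This policy is $N$-admissible and costs $H_N(j)+\alpha^Nk/(1-\alpha)$, so (1) gives the second inequality. ∎
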